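# Independence Metropolis Tempering with Many Temperatures: Limiting Distributions and Reservoir Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence Metropolis tempering runs one chain for each of $m$ distributions. Each chain may copy the current state of the preceding chain, subject to the test that parallel tempering uses for an exchange. The algorithm need not be exact, and we ask what it samples instead. We assume that the first distribution is sampled independently and that successive log density ratios vary by $O(1/m)$. The invariant Markov kernels are arbitrary. For nonincreasing proposal probabilities bounded away from 1, we show that, as $m\to\infty$, the last chain samples the distribution given by annealed importance sampling with each incremental weight raised to an explicit power. The powers depend only on the proposal probabilities. If these are constant or decay subexponentially, the limit is unweighted simulated annealing. If they decay geometrically with ratio $\theta$, the power is $1/(1+\theta+\theta^3+\theta^6+\cdots)$. When proposals are drawn from the last $w$ states with a fixed probability below 1, the change from simulated annealing to correct sampling occurs at $w$ of order $\sqrt m$. Finally, proposing at every iteration with lags alternating between 1 and 3 reduces the bias to $O(1/m)$.

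**Key words and phrases.** Annealed importance sampling; Coalescing random walks; Equi-energy sampling; J-walking; Parallel tempering; Resampling MCMC; Simulated annealing.

## 1 Introduction

Many Monte Carlo methods reach a difficult distribution $P_m$ through a sequence $P_1,\ldots,P_m$, with one chain for each distribution. They differ in how the chains communicate. Parallel tempering (Geyer 1991) exchanges current states. Equi-energy sampling (Kou et al. 2006) and its modification by Atchadé (2010) pass states in one direction, drawing proposals from the whole history of the preceding chain. Parallel tempering is justified by invariance. For the one-directional methods there are laws of large numbers and, with two chains, a central limit theorem (Andrieu et al. 2011; Fort et al. 2011, 2014).

To relate the two classes, Tan (2015, Section 2.3.3) described an intermediate algorithm, independence Metropolis tempering. Its reservoir of proposals is a single state, the latest one of the preceding chain. It has the acceptance probability of parallel tempering, but an accepted state is copied and nothing is sent back. Tan offered it as a conceptual link, and noted that it is essentially the tandem form of J-walking (Frantz et al. 1990).

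It is known that correlated proposals invalidate the usual argument for independence Metropolis sampling. For example, the multilevel algorithm of Dodwell et al. (2015) has a similar one-directional structure. Lykkegaard et al. (2023) point out that it is provably unbiased only in the limit of infinitely long coarse subchains, and they restore exactness by letting the finer chains restart the coarser ones. Nevertheless, independence Metropolis tempering is a Markov chain with a stationary distribution of its own. To our knowledge, it has not been asked what that distribution is.

In this article, we answer the question for many closely spaced distributions, with independent sampling from $P_1$ and no mixing condition on the other kernels. There are three main results.

- For nonincreasing proposal probabilities bounded away from 1, the Metropolis test achieves only a fraction of the required reweighting. We compute the fraction exactly (Proposition 1). With a fixed proposal probability, its average over the chains tends to 0.
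- With a fixed proposal probability below 1, a sliding reservoir much shorter than $\sqrt m$ leaves this bias unchanged, and one much longer than $\sqrt m$ removes it (Proposition 2).
- Three stored states per chain suffice for a bias of $O(1/m)$, if every state is proposed exactly once in a suitable order (Proposition 3).

Section 2 states and discusses the results, Section 3 gives an example, and Section 4 summarizes. The proofs are in the Appendix.

## 2 Independence Metropolis tempering

### 2.1 A general framework

Let $P_1,\ldots,P_m$, $m\ge2$, have positive unnormalized densities $q_1,\ldots,q_m$ on a standard Borel space. For $j\ge 2$, let $\Psi_j$ be a Markov kernel leaving $P_j$ invariant. It need not be reversible or irreducible. We call $j$ the level, and make two assumptions throughout.

**(C1)** The first chain consists of independent draws from $P_1$.

**(C2)** Each $h_j=\log(q_j/q_{j-1})$ satisfies $\sup h_j-\inf h_j\le\delta$, where $\delta=\Lambda/(m-1)$ and $\Lambda>0$.

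After rescaling the densities, we take $0\le h_j\le\delta$. For Boltzmann distributions with a bounded potential $u$ and evenly spaced inverse temperatures, (C2) holds with $\Lambda=(T_m^{-1}-T_1^{-1})(\sup u-\inf u)$. Limits are taken as $m\to\infty$ with $\Lambda$ fixed. The sample space, densities and kernels may change with $m$.

Given proposal probabilities $\alpha_j\in(0,1]$ and lags $L_{ji}\ge1$, consider the following algorithm.

**Lagged independence Metropolis tempering:**

- For $i=1,2,\ldots$,
  - Draw $x_{1i}$ from $P_1$.
  - For $j=2,\ldots,m$,
    - With probability $\alpha_j$, propose $\zeta=x_{j-1,i-L_{ji}}$ and accept it with probability $\min[1,\exp\{h_j(\zeta)-h_j(x_{j,i-1})\}]$.
    - Let $\xi=\zeta$ if a proposal is made and accepted, and $\xi=x_{j,i-1}$ otherwise.
    - Draw $x_{ji}$ from $\Psi_j(\xi,\cdot)$.

The algorithm of Tan (2015) has $L_{ji}=1$. Two other choices are studied in Section 2.3. In each case the algorithm converges from any initial values to a stationary regime, of period 2 in Section 2.3.2 (see Appendix A.1). Write $\mu_j$ for the law of $x_{ji}$ in this regime, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. A difference between $\mu_m$ and $P_m$ is a bias that a longer run does not remove.

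To describe $\mu_m$, let

$$\bar\Psi_j=\sum_{k\ge1}\alpha_j(1-\alpha_j)^{k-1}\Psi_j^k ,$$

the kernel for a geometric number of Markov moves.

**Definition 1.** Let $Y_1\sim P_1$ and $Y_j\sim\bar\Psi_j(Y_{j-1},\cdot)$ for $j\ge2$. For $c=(c_2,\ldots,c_m)\in[0,1]^{m-1}$, the *annealed distribution with exponents $c$* is

$$Q^c(A)=\frac{E\big[1_A(Y_m)\exp\{\sum_{j=2}^m c_jh_j(Y_{j-1})\}\big]}{E\big[\exp\{\sum_{j=2}^m c_jh_j(Y_{j-1})\}\big]} .$$

A scalar superscript means that all the exponents take that value.

Thus $Q^0$ is the law of the output of simulated annealing, and $Q^1=P_m$ by the identity underlying annealed importance sampling (Neal 2001). Comparing the weights on path space gives

$$\|Q^c-Q^{c'}\|\le\delta\sum_{j=2}^m|c_j-c_j'| .\tag{1}$$

### 2.2 The limiting distribution

Define

$$\chi_j(\omega)=\frac{\alpha_j^2}{\alpha_j^2+4(1-\alpha_j)\sin^2(\omega/2)},\qquad c_j=\frac1{2\pi\alpha_j}\int_{-\pi}^{\pi}(1+\cos\omega)\prod_{l=2}^j\chi_l(\omega)\,d\omega .\tag{2}$$

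**Proposition 1.** *Assume (C1), (C2), $L_{ji}=1$, and $1>\bar\alpha\ge\alpha_2\ge\cdots\ge\alpha_m>0$. Then the exponents (2) lie in $[0,1]$, and*

$$\|\mu_m-Q^c\|\le C\left(\frac{\log m}{m}\right)^{1/4},$$

*where $C$ depends only on $\Lambda$ and $\bar\alpha$.*

The exponents have a simple meaning. Suppose that every proposal were accepted, so that each state descends from one draw of the first chain. Then $c_j$ is the probability that the proposal and the current state at level $j$ descend from different draws. Roughly speaking, if they do, the two states are independent and the test has its intended effect. If they do not, they are recent copies of one state, and it hardly matters which is kept. Neither the densities nor the kernels enter this probability.

**Corollary 1.** *Under the conditions of Proposition 1:*

*(i) For a constant $C$ depending only on $\Lambda$ and $\bar\alpha$,*

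$$\|\mu_m-Q^0\|\le C\left(\frac{\log m}{m}\right)^{1/4}+C\left\{\frac{\log(m/\alpha_m)}{m}\right\}^{1/2}.$$

*In particular, $\|\mu_m-Q^0\|\to0$ whenever $\log(1/\alpha_m)=o(m)$.*

*(ii) If $\alpha_j=\alpha\theta^{j-2}$ for fixed $\alpha,\theta\in(0,1)$, then $\|\mu_m-Q^{c(\theta)}\|\to0$, where*

$$c(\theta)=\Big\{\sum_{n\ge0}\theta^{n(n+1)/2}\Big\}^{-1}=\frac1{1+\theta+\theta^3+\theta^6+\theta^{10}+\cdots}.$$

By part (i), the Metropolis test could be deleted without changing the limit, unless the last chain waits an exponentially long time between proposals. Part (ii) shows that even an exponential wait gives only part of the reweighting. For example, $c(1/2)\approx0.609$.

These discrepancies are harmless when the kernels mix well enough for simulated annealing to succeed by itself. They matter when the kernels mix only within modes. The next result treats a strong form of the locally fast mixing discussed by Tan (2015, Section 2.2).

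**Corollary 2.** *Assume (C2). Let $B_1,\ldots,B_J$ be a partition into regions of positive probability. Suppose that, for some $\gamma>0$ and all $j\ge2$, $k$ and $x\in B_k$,*

$$\Psi_j(x,B_k)=1,\qquad \Psi_j(x,\cdot)\ge\gamma P_j(\cdot\mid B_k).$$

*Then, for any exponents $c$ and a constant $C$ depending only on $\Lambda$,*

$$\Big\|Q^c-\sum_k\lambda_kP_m(\cdot\mid B_k)\Big\|\le\frac C{\gamma m},\qquad \lambda_k\propto P_1(B_k)\prod_{j=2}^m\left\{\frac{P_j(B_k)}{P_{j-1}(B_k)}\right\}^{c_j}.$$

Together with Corollary 1, this shows that for fixed $\gamma$ the shape of each mode is sampled correctly in the limit, but in general its weight is not. With a fixed proposal probability below 1, the modes keep their weights under $P_1$. With geometric probabilities, the weights are proportional to $P_1(B_k)^{1-c(\theta)}P_m(B_k)^{c(\theta)}$.

### 2.3 Other reservoirs

#### 2.3.1 Sliding windows

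Dynamic independence Metropolis resampling MCMC, in the terminology of Tan (2015), draws proposals from the entire history of the preceding chain. It is natural to ask how much of the history is needed.

**Proposition 2.** *Assume (C1), (C2) and $\alpha_j=\alpha\in(0,1)$. Let the lags be independent and uniform on $\{1,\ldots,w\}$. Then*

$$\|\mu_m-Q^0\|\le C\left(\frac{w^2}m\right)^{1/4},\qquad \|\mu_m-P_m\|\le C\,\frac{\sqrt m}{w},$$

*where $C$ depends only on $\Lambda$ and $\alpha$.*

Hence the algorithm reduces to simulated annealing if $w/\sqrt m\to0$, and is asymptotically exact if $w/\sqrt m\to\infty$. The square root comes from the ancestral lines of two states. After $k$ levels these are about $w\sqrt k$ iterations apart, so that their expected number of encounters over $m$ levels is of order $\sqrt m/w$.

#### 2.3.2 Alternating lags

In both preceding settings, states are duplicated by chance, whatever the outcome of the test. Taking $\alpha_j=1$ and $L_{ji}=1$ prevents this, but does not remove the bias (Section 3). A rejection then creates two adjacent copies of a state, and they remain adjacent at the later levels. The remedy is to let adjacent states travel through the levels at different speeds.

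**Proposition 3.** *Assume (C1), (C2) and $\alpha_j=1$. Let $L_{ji}=1$ if $i+j$ is even and $L_{ji}=3$ if $i+j$ is odd. In the stationary regime, for either parity of $i$,*

$$\|\mu_m-P_m\|\le\frac{2\Lambda e^{3\Lambda}}{m-1}.$$

*Moreover, for every $n$ and every function $0\le g\le1$,*

$$\operatorname{var}\Big\{\frac1n\sum_{i=1}^ng(x_{mi})\Big\}\le\frac{2e^{2\Lambda}}n .$$

This algorithm stores three states per level and proposes each state exactly once. It uses no weights and sends no information backward.

### 2.4 Comparisons

**Remark 1.** Parallel tempering is exact for every $m$. Under (C2), both it and independence Metropolis tempering accept each proposal with probability at least $e^{-\delta}$. Acceptance rates and the overlap of successive distributions therefore give no warning of the bias in Corollary 1.

**Remark 2.** Proposition 3 shows that one-directional communication and bounded memory per level do not by themselves force a persistent bias. We do not claim that the algorithm is more efficient than parallel tempering or sequential Monte Carlo. Streaming methods that carry weights are also available, such as the particle cascade (Paige et al. 2014). The use of parity recalls the even–odd schedule of non-reversible parallel tempering (Syed et al. 2022), where it speeds up an algorithm that is already exact.

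**Remark 3.** The proofs borrow several devices from interacting particle systems. Tracing copies backward is the duality of the voter model (Holley & Liggett 1975). Branching at possible rejections follows the ancestral selection graph (Krone & Neuhauser 1997). Formula (2) rests on the reflection argument of Karlin & McGregor (1959). The comparison with a tree is familiar from fast-stirring limits (Durrett & Neuhauser 1994), and the backward propagation of test functions is standard for Feynman–Kac models (Del Moral 2004). The absence of mixing conditions is handled in Appendix A.2, by showing that the total change the kernels can make to certain $L^2$ norms is bounded uniformly in $m$.

## 3 A two-state example

Let the sample space be $\{0,1\}$, representing two modes that the kernels cannot connect. Take $P_1(1)=p\in(0,1)$, $h_j(x)=\delta x$, and $\Psi_j$ the identity for $j\ge2$. Relative to $P_1$, the odds of state 1 are multiplied by $e^\Lambda$ under $P_m$, and by $\exp(\delta\sum_jc_j)$ under $Q^c$. For $\alpha_j=1$ and $L_{ji}=1$, Appendix A.7 gives the exact formula

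$$\mu_m(0)=\frac{1-p}{(1-p+pe^\delta)^{m-1}},\qquad\text{whereas}\qquad P_m(0)=\frac{1-p}{1-p+pe^{(m-1)\delta}} .\tag{3}$$

The first expression tends to $(1-p)e^{-\Lambda p}$. To first order in $p$, a rare mode therefore grows by the factor $1+\Lambda$ instead of $e^\Lambda$. Since (2) gives $c_j=1$ here, Proposition 1 fails without the condition $\bar\alpha<1$.

Table 1 shows the limits when a mode of weight $0.01$ under $P_1$ has weight $2/3$ under $P_m$. This imitates the emerging modes in the examples of Tan (2015).

**Table 1:** Limit of $\mu_m(1)$ for $p=0.01$ and $e^\Lambda=198$. The correct value is 0.667.

| Proposal probabilities | Lags | Limit |
|---|---|---|
| Fixed $\alpha<1$ | 1, or a window with $w/\sqrt m\to0$ | 0.010 |
| $\alpha_j=1$ | 1 | 0.061 |
| Geometric, $\theta=1/2$ | 1 | 0.202 |
| Geometric, $\theta=1/10$ | 1 | 0.552 |
| Fixed $\alpha<1$ | Window with $w/\sqrt m\to\infty$ | 0.667 |
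| $\alpha_j=1$ | Alternating 1 and 3 | 0.667 |

Appendix A.7 proves two further facts about this example with unit lags. First, under the conditions of Proposition 1, the bias tends to 0 only if $\alpha_m^{1/m}\to0$. The wait between proposals must then be superexponential in $m$.

Second, the exponents also describe short sequences. For fixed $m$, as $\Lambda\to0$,

$$\mu_m(1)=p+p(1-p)\,\delta\sum_{j=2}^mc_j+O(\Lambda^2).\tag{4}$$

For $m=5$ and $\alpha_j=10\%$, values used in Tan's simulations, $(c_2,\ldots,c_5)\approx(1,\,0.526,\,0.395,\,0.329)$. Only about 56% of a small change in the mode weight is then realized.

## 4 Summary

Under (C1) and (C2), with nonincreasing proposal probabilities bounded away from 1, independence Metropolis tempering asymptotically samples an annealed distribution with fractional importance weights. The fractions are probabilities that two ancestral lines avoid each other. With a fixed proposal probability the weights disappear in the limit. They are restored by a sliding window much longer than $\sqrt m$, or by proposing at every iteration with alternating lags.

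Several questions remain. We have not identified the limit for $w$ proportional to $\sqrt m$, and we do not claim that the powers $1/4$ are sharp. Our constants grow exponentially with $\Lambda$, so the results say little when $\Lambda$ grows with the dimension. It would also be useful to allow unbounded potentials and a dependent first chain.

## Appendix: Technical details

Constants $C$, and those implicit in $O(\cdot)$, depend only on $\Lambda$ and $\bar\alpha$ (or $\alpha$), and may change from line to line. In proving a bound with an unspecified constant we may assume $\delta\le1$. We write $\mu(g)=\int g\,d\mu$, and often use $e^{-\delta}\le dP_j/dP_{j-1}\le e^\delta$.

### A.1 Construction

Let $\varepsilon=1-e^{-\delta}\le\delta$. Every acceptance probability $r$ is at least $1-\varepsilon$. The test can therefore be carried out by accepting outright with probability $1-\varepsilon$, and otherwise accepting with probability $(r-1+\varepsilon)/\varepsilon$. Accordingly, give each *site* $(j,i)$, with $j\ge2$ and time $i\in\mathbb Z$, an independent type:

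- *idle*, with probability $1-\alpha_j$, having the parent $(j,i-1)$;
- *copy*, with probability $\alpha_j(1-\varepsilon)$, having the parent $(j-1,i-L_{ji})$;
- *fork*, with probability $\alpha_j\varepsilon$, having both of these parents.

Sites at level 1 have no parents. Each site also carries its lag and independent uniform variables for the test and the move. Then $x_{ji}$ is a function of the variables at $(j,i)$ and the values at its parents.

Going backward along a level, a copy site is reached after a geometric time. By induction on $j$, every site has finitely many ancestors almost surely. This defines $x_{ji}$ for all $i\in\mathbb Z$, which is the stationary regime. A run started at time 0 agrees with it at every site whose ancestors all have positive times. This proves the convergence stated in Section 2.1.

The *lineage* of a site is the backward path that takes the parent at the lower level at each fork. It visits $G_l$ sites at level $l\ge2$, where the $G_l$ are independent geometric variables with means $1/\alpha_l$.

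### A.2 Estimates common to Propositions 1 and 2

In this subsection the lags are uniform on $\{1,\ldots,w\}$, possibly with $w=1$, and $\alpha_j\le\bar\alpha<1$. For a given $j$, let $X=x_{j0}$ and $Z=x_{j-1,1-L_{j1}}$ be the current state and the potential proposal at time 1.

**Lemma 1.** *Let $R=1-\exp[-\{h_j(X)-h_j(Z)\}^+]$, and define*

$$\nu_j(g)=\mu_{j-1}(g)+E[R\{g(X)-g(Z)\}].$$

*Then $\mu_j=\nu_j\bar\Psi_j$, $\ \|\mu_j-\mu_{j-1}\bar\Psi_j\|\le\delta$, and $\mu_j\le e^{2\Lambda}P_j$.*

*Proof.* The measure $\nu_j$ is the law of $\xi$ given that a proposal is made. Stationarity gives $\mu_j=\{\alpha_j\nu_j+(1-\alpha_j)\mu_j\}\Psi_j$, and iteration gives the first claim. The second follows from $0\le R\le\varepsilon$.

Also $\nu_j\le\mu_{j-1}+\varepsilon\mu_j$. If $\mu_{j-1}\le MP_{j-1}$, then $\mu_j\le Me^\delta P_j+\varepsilon\mu_j\bar\Psi_j$. Iteration yields $\mu_j\le Me^\delta(1-\varepsilon)^{-1}P_j=Me^{2\delta}P_j$. $\square$

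**Lemma 2.** *Let $T$ be a linear contraction of a Hilbert space, and $\bar T=\sum_{k\ge1}\alpha(1-\alpha)^{k-1}T^k$ with $0<\alpha\le 1$. Then $(1-\alpha)\|f-\bar Tf\|^2\le\|f\|^2-\|\bar Tf\|^2$.*

*Proof.* The vector $g=\bar Tf$ satisfies $g=T\{\alpha f+(1-\alpha)g\}$. Hence

$$\|g\|^2\le\alpha\|f\|^2+(1-\alpha)\|g\|^2-\alpha(1-\alpha)\|f-g\|^2.\qquad\square$$

**Step 1: reduction to one level.** Fix exponents $c_j\in[0,1]$ and a set $A$. Put $\varphi_{m+1}=g_{m+1}=1_A-Q^c(A)$ and, for $j=m,\ldots,2$,

$$g_j=\bar\Psi_j\varphi_{j+1},\qquad\varphi_j=e^{c_jh_j}g_j .$$

These functions are bounded by $e^\Lambda$, and $P_1(\varphi_2)=0$ by Definition 1. Let

$$H_j(x,z)=\delta^{-1}\{h_j(x)-h_j(z)\}^+\{g_j(x)-g_j(z)\},$$

$$e_j=E\,H_j(X,Z)-c_j(\mu_{j-1}\otimes\mu_{j-1})(H_j).$$

Then $|H_j|\le C$. Symmetrizing in $(x,z)$ shows that $(\mu\otimes\mu)(H_j)=\delta^{-1}\operatorname{cov}_\mu(h_j,g_j)$ for any $\mu$. Set $y_j=\mu_j(\varphi_{j+1})$. Lemma 1 and Taylor expansion give

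$$y_j=\mu_{j-1}(g_j)+c_j\operatorname{cov}_{\mu_{j-1}}(h_j,g_j)+\delta e_j+O(\delta^2),$$

$$y_{j-1}=\mu_{j-1}(g_j)+c_j\mu_{j-1}(h_jg_j)+O(\delta^2).$$

Therefore $y_j=\{1-c_j\mu_{j-1}(h_j)\}y_{j-1}+\delta e_j+O(\delta^2)$. The factor in braces lies in $[0,1]$ and $y_1=0$, so

$$|\mu_m(A)-Q^c(A)|=|y_m|\le\delta\sum_{j=2}^m|e_j|+C\delta .\tag{5}$$

**Step 2: the total effect of the kernels.** Let $\|\cdot\|_j$ be the norm of $L^2(P_j)$, and $F_j(\mu)=\|d\mu/dP_j\|_j^2$. The kernel $\Psi_j$ is a contraction of $L^2(P_j)$, and its adjoint maps $d\mu/dP_j$ to $d(\mu\Psi_j)/dP_j$. Hence

$$u_j=\|\varphi_{j+1}\|_j^2-\|g_j\|_j^2\ge0,\qquad v_j=F_j(\mu_{j-1})-F_j(\mu_{j-1}\bar\Psi_j)\ge0 .$$

The functionals $F_j$ and $F_{j-1}$ agree within a factor $e^\delta$. On measures bounded by $CP_j$, the functional $F_j$ is bounded and Lipschitz in total variation. By Lemma 1,

$$u_j=\|\varphi_{j+1}\|_j^2-\|\varphi_j\|_{j-1}^2+O(\delta),\qquad v_j=F_{j-1}(\mu_{j-1})-F_j(\mu_j)+O(\delta).\tag{6}$$

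The sums telescope, so $\sum_j(u_j+v_j)\le C$. Applying Lemma 2 to $\Psi_j$ and to its adjoint gives

$$\|\varphi_{j+1}-g_j\|_j\le C\sqrt{u_j},\qquad\|\mu_j-\mu_{j-1}\|\le C\sqrt{v_j}+\delta .\tag{7}$$

For an integer $1\le K\le m$, divide $\{2,\ldots,m\}$ into at most $2m/K$ consecutive blocks $I$, each of at most $K$ levels. Put $t_I=K\delta+\sum_{l\in I}(u_l+v_l)$. Then $\sum_It_I\le C$ and $K\delta\le C\sqrt{t_I}$. By the Cauchy–Schwarz inequality,

$$\delta\sum_IK\sqrt{t_I}\le C\sqrt{K/m}.\tag{8}$$

**Step 3: lineages that merge.** Fix a block $I$ with first level $a+1$, and fix $j\in I$. Follow the lineages of $X$ and $Z$ until they reach level $a$. Let $X_a$ and $Z_a$ be the values at the two sites reached, and let $D\ge0$ be the distance in time between these sites.

Starting from $X_a$ and $Z_a$, recompute the values along the lineages with the same uniform variables, accepting every proposal. Denote the last value at level $l$ by $X_l$ or $Z_l$, and put $X'=X_j$ and $Z'=Z_{j-1}$. Each lineage contains a fork above level $a$ with probability at most $K\delta$. Hence $(X',Z')=(X,Z)$ except with probability at most $2K\delta$.

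The variables above level $a$ are independent of the stationary process at level $a$. Thus $X_a,\ldots,X_j$ is a Markov chain with initial law $\mu_a$ and kernels $\bar\Psi_l$, and so is $Z_a,\ldots,Z_{j-1}$. Their laws at level $l$ are bounded by $CP_l$. Now

$$g_{l+1}(X_l)-g_l(X_{l-1})=\{\varphi_{l+1}(X_l)-g_l(X_{l-1})\}+O(\delta).$$

The term in braces is a martingale difference. Its second moment is at most $CP_l(\bar\Psi_l\varphi_{l+1}^2-g_l^2)=Cu_l$. The same holds for $Z_l$. Summing over $l$, and using (7) to replace $g_{j+1}(X')$ by $g_j(X')$, we obtain

$$E|g_j(X')-g_{a+1}(X_a)|+E|g_j(Z')-g_{a+1}(Z_a)|\le C\sqrt{t_I}.$$

On the event $D=0$ we have $X_a=Z_a$. Since $|H_j(x,z)|\le|g_j(x)-g_j(z)|$, it follows that

$$E\,H_j(X,Z)=E\{H_j(X',Z');D>0\}+O(\sqrt{t_I}).\tag{9}$$

### A.3 Proof of Proposition 1

Now all lags equal 1. For convenience set $\alpha_1=\alpha_2$.

**Lemma 3.** *For $1\le a<j$, let $D$ be as in Step 3, and let $V_j=\sum_{l=a+1}^j\alpha_l^{-2}$, with $V_a=0$. Then*

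$$\Pr(D>0)=\frac1{2\pi\alpha_j}\int_{-\pi}^\pi(1+\cos\omega)\prod_{l=a+1}^j\chi_l(\omega)\,d\omega\le\left\{\frac{V_j-V_{j-1}}{(1-\bar\alpha)V_j}\right\}^{1/2},$$

*and $\Pr(D=d)\le\alpha_j$ for each $d\ge1$.*

*Proof.* In backward time, a lineage at level $l$ descends one level with probability $\alpha_l$ and otherwise stays. The two lineages start at levels $j$ and $j-1$, and are independent until they meet. Consider two fully independent chains of this kind, and let $\tau$ and $\tau'$ be their times of arrival at level $a$.

If the chains do not meet above level $a$, then $D=\tau-\tau'>0$. If they meet, then $D=0$, and $\tau-\tau'$ is symmetric by the strong Markov property. Thus

$$\Pr(D>0)=E\operatorname{sign}(\tau-\tau'),\qquad \Pr(D=d)\le\Pr(\tau-\tau'=d).$$

Write $\tau-\tau'=G_j+W$. Here $W$ is symmetric and independent of $G_j$, with characteristic function $\prod_{l=a+1}^{j-1}\chi_l$. Every atom of $G_j$ is at most $\alpha_j$, which proves the last claim.

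Averaging over $G_j$ and the sign of $W$ gives $\Pr(D>0)=E\,k(W)$, where $k(0)=1$ and $k(y)=(1-\alpha_j/2)(1-\alpha_j)^{|y|-1}$ for $y\ne0$. Summing a geometric series shows that

$$\sum_yk(y)\cos(\omega y)=(1+\cos\omega)\chi_j(\omega)/\alpha_j .$$

Parseval's identity now gives the formula.

Finally, the product in the formula is at most $\{1+4s^2\sin^2(\omega/2)\}^{-1}$, where $s^2=(1-\bar\alpha)V_j$. This function has average $(1+4s^2)^{-1/2}\le1/(2s)$ over $[-\pi,\pi]$. Hence $\Pr(D>0)\le1/(\alpha_js)$. $\square$

Taking $a=1$ shows that $c_j$ in (2) is the probability that the two lineages never meet. In particular, $0\le c_j\le 1$. We use these exponents in Step 1.

**Step 4: lineages that stay apart.** We first bound the dependence at level $a$. From a site $(a,i)$, follow the backward path that stays on its level at each fork. It reaches level 1 after a time $\tau^*$, with

$$E\tau^*=\sum_{l=2}^ae^\delta/\alpha_l\le Cm/\alpha_a .$$

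No other ancestral path is ever at a higher level at the same time, because this path descends only at copy sites. So all ancestors of $(a,i)$ have times at least $i-\tau^*$.

Replace the variables at times up to $i-d$ by independent copies. The recomputed $x_{ai}$ is independent of the original $x_{a,i-d}$, and is unchanged if $\tau^*<d$. By Markov's inequality, the law of $(x_{a,i-d},x_{ai})$ is therefore within $Cm/(\alpha_ad)$ of $\mu_a\otimes\mu_a$.

Now condition on the two lineages down to level $a$. If $D>0$, they share no site. Then $X'$ and $Z'$ are generated independently from $X_a$ and $Z_a$, by the kernel $\Gamma=\Psi_{a+1}^{G_{a+1}}\cdots\Psi_j^{G_j}$ and the corresponding kernel $\Gamma'$ for $Z$.

The random measure $\mu_a\Gamma$ has unconditional mean $\bar\mu=\mu_a\bar\Psi_{a+1}\cdots\bar\Psi_j$, and $\|\bar\mu-\mu_j\|\le K\delta$ by Lemma 1. Also $F_j(\mu_a\Gamma)\le e^{K\delta}F_a(\mu_a)$ for every value of $\Gamma$. By (6),

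$$E\left\|\frac{d(\mu_a\Gamma-\bar\mu)}{dP_j}\right\|_j^2=E\,F_j(\mu_a\Gamma)-F_j(\bar\mu)\le F_a(\mu_a)-F_j(\mu_j)+CK\delta\le Ct_I .$$

The same argument applies to $\Gamma'$ at level $j-1$. With (7), we obtain

$$E\|\mu_a\Gamma-\mu_{j-1}\|+E\|\mu_a\Gamma'-\mu_{j-1}\|\le C\sqrt{t_I}.$$

Let $b_j=E[\min\{1,m/(\alpha_aD)\};D>0]$. The preceding estimates give

$$E\{H_j(X',Z');D>0\}=\Pr(D>0)\,(\mu_{j-1}\otimes\mu_{j-1})(H_j)+O(\sqrt{t_I}+b_j).$$

Two lineages that reach level $a$ at distance $D>0$ can meet afterward only if the later one needs at least $D$ steps to reach level 1. Its expected number of steps is at most $m/\alpha_a$. Hence $0\le\Pr(D>0)-c_j\le b_j$. Combining this with (9) yields

$$|e_j|\le C(\sqrt{t_I}+b_j).\tag{10}$$

**Step 5: summation.** If $\alpha_j\le\alpha_a/m^3$, then $\Pr(0<D\le m^2/\alpha_a)\le1/m$ by Lemma 3, and so $b_j\le2/m$.

The remaining levels of $I$, if any, form an initial segment $a+1,\ldots,j^*$, and $V_{j^*}/V_{a+1}\le m^7$. On this segment we use $b_j\le\Pr(D>0)$ and

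$$\sum_{j=a+1}^{j^*}\frac{V_j-V_{j-1}}{V_j}\le1+\log\frac{V_{j^*}}{V_{a+1}} .\tag{11}$$

Lemma 3 and the Cauchy–Schwarz inequality give $\sum_{j\in I}b_j\le C\sqrt{K\log m}$. By (5), (8) and (10),

$$\|\mu_m-Q^c\|\le C\left\{\sqrt{K/m}+\sqrt{(\log m)/K}\right\}.$$

Taking $K=\lceil\sqrt{m\log m}\rceil$ completes the proof. $\square$

### A.4 Proofs of the corollaries

*Corollary 1.* Lemma 3 and (11), with $a=1$ and $j^*=m$, give $\sum_jc_j^2\le C\log(m/\alpha_m)$. Part (i) follows from Proposition 1, (1) and the Cauchy–Schwarz inequality.

For part (ii), substitute $\omega=\alpha_js$ in (2). The factor with $l=j-k$ becomes

$$\left[1+(1-\alpha_{j-k})\,\theta^{2k}\{2\sin(\alpha_js/2)/\alpha_j\}^2\right]^{-1}.$$

As $j\to\infty$, the second term in brackets converges to $\theta^{2k}s^2$ and is bounded by it, so the product converges. The factor $k=0$ bounds the integrand by $2/\{1+4(1-\alpha)s^2/\pi^2\}$. By dominated convergence,

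$$c_j\to\frac2\pi\int_0^\infty\frac{ds}{(1+s^2)(1+\theta^2s^2)(1+\theta^4s^2)\cdots}.$$

Ramanujan (1915) showed that, for $0<\theta<1$, this integral equals $\pi/\{2\sum_{n\ge0}\theta^{n(n+1)/2}\}$. Thus $c_j\to c(\theta)$, and Proposition 1 and (1) complete the proof. $\square$

*Corollary 2.* Let $Q_1=P_1$ and $Q_j\propto(e^{c_jh_j}Q_{j-1})\bar\Psi_j$, so that $Q_m=Q^c$. Let $d_j=\|Q_j(\cdot\mid B_k)-P_j(\cdot\mid B_k)\|$.

Reweighting by $e^{c_jh_j}$ or $e^{h_j}$ moves a distribution by at most $\delta$. On $B_k$, the kernel $\bar\Psi_j$ preserves $P_j(\cdot\mid B_k)$ and contracts total variation by the factor $1-\gamma$. Hence $d_j\le(1-\gamma)(d_{j-1}+2\delta)$, and so $d_j\le2\delta/\gamma$. Up to factors that do not depend on $k$,

$$\frac{Q_j(B_k)}{Q_{j-1}(B_k)}\propto\exp\{c_jP_{j-1}(h_j\mid B_k)+O(\delta^2/\gamma)\},$$

$$\frac{P_j(B_k)}{P_{j-1}(B_k)}\propto\exp\{P_{j-1}(h_j\mid B_k)+O(\delta^2)\}.$$

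Multiplying over $j$ gives $Q^c(B_k)\propto\lambda_k\exp\{O(\delta/\gamma)\}$, uniformly in $k$. Together with the bound on $d_m$, this proves the result. $\square$

### A.5 Proof of Proposition 2

For independent lags $L$ and $L'$, let

$$\eta(\omega)=E\cos\{\omega(L-L')\}=\left\{\frac{\sin(w\omega/2)}{w\sin(\omega/2)}\right\}^2.$$

There is an absolute constant $\kappa>0$ such that

$$\eta(\omega)\le(1+\kappa w^2\omega^2)^{-1}\qquad(|\omega|\le\pi,\ w\ge2).\tag{12}$$

For $w|\omega|\ge2\pi$, this follows from $\eta\le\pi^2/(w\omega)^2$. For $w|\omega|\le2\pi$, it follows from $1-\eta\ge2\pi^{-2}\omega^2E\{(L-L')^2;|L-L'|\le w/2\}$.

**First bound.** Take $c_j=0$ in Step 1. By (9), $|e_j|\le C\{\sqrt{t_I}+\Pr(D>0)\}$.

Consider the difference between the times at which the two lineages enter the levels $j-1,j-2,\ldots,a$. Until they share a site, it can be coupled with a random walk $S_0,S_1,\ldots,S_k$, where $k=j-1-a$ and $E|S_0|\le Cw$. The steps have characteristic function $\rho=\chi\eta$, with $\chi$ the common value of the $\chi_j$. If the walk visits 0, then $D=0$.

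We have $0\le\rho\le(1+\kappa'w^2\omega^2)^{-1}$ for some $\kappa'>0$ depending only on $\alpha$. This follows from (12) if $w\ge2$, and from the factor $\chi$ if $w=1$.

Let $U(x)=\sum_{n=0}^k\Pr(S_n=0\mid S_0=x)$. Splitting at the first visit to 0 shows that the walk started at $x$ avoids 0 with probability at most $\{U(0)-U(x)\}/U(0)$. The numerator satisfies

$$U(0)-U(x)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos(x\omega)}{1-\rho(\omega)}\,d\omega\le1+\frac{C|x|}{w^2}.$$

Started at 0, $S_n$ is the difference of two independent, identically distributed integers with variance at most $Cnw^2$. The Chebyshev and Cauchy–Schwarz inequalities give $\Pr(S_n=0)\ge1/(Cw\sqrt{n+1})$. Hence $U(0)\ge\sqrt{k+1}/(Cw)$, and

$$\Pr(D>0)\le Cw/\sqrt{j-a}.$$

Now (5) and (8) give $\|\mu_m-Q^0\|\le C(\sqrt{K/m}+w/\sqrt K)$. If $w\le\sqrt m$, take $K=\lceil w\sqrt m\rceil$. Otherwise the bound is trivial.

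**Second bound.** We compare the ancestry with a tree. Place a root node at the site $(m,i)$. Give each node fresh, independent copies of the variables of its site, and create its parents as new nodes at the corresponding sites. Compute the values of the nodes by the rules of the algorithm. A *collision* is a pair of distinct nodes at the same site.

**Lemma 4.** *For any of the three choices of lags, $\|\mu_m-P_m\|$ is at most the probability of a collision. The expected number of forks in the tree is $e^\Lambda-1$.*

*Proof.* The law $\pi_j$ of the value of a node at level $j$ does not depend on its time, and the two parents of a fork have independent values. Suppose that $\pi_{j-1}=P_{j-1}$. Then $\pi_j$ is invariant for the kernel that makes, with probability $\alpha_j$, an independence Metropolis step with proposal $P_{j-1}$, and then applies $\Psi_j$. This kernel preserves $P_j$. It is bounded below by $\alpha_j(1-\varepsilon)P_{j-1}\Psi_j$, so its invariant law is unique. By induction, $\pi_m=P_m$.

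Explore the true ancestry one site at a time. Until a site is reached twice, only fresh variables are revealed. The true ancestry and the tree can thus be coupled to agree when there is no collision.

Finally, a stretch of nodes along one level ends at its first copy node. It starts, on average, $(1-\varepsilon)^{-1}=e^\delta$ stretches at the next lower level. So the tree has on average $e^\Lambda$ nodes at level 1, and the number of forks is one less. $\square$

We may assume $w\ge2$. A stretch has mean length $e^\delta/\alpha$. Hence the subtree of any node contains, on average, at most $e^\Lambda/\alpha$ nodes at each level.

The paths from the root to two colliding nodes separate at a fork. If that fork is at level $j$, the nodes are at level $j-k$ for some $k\ge1$. Condition on the types of all the nodes. The time of one node then involves $k$ independent lags that do not enter the time of the other.

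Each atom of a sum of $k$ lags is at most $C/(w\sqrt k)$. This is clear for $k=1$. For $k\ge2$, the atoms are at most $(2\pi)^{-1}\int_{-\pi}^{\pi}\eta^{k/2}\,d\omega$, and (12) applies. The expected number of collisions is therefore at most

$$(e^\Lambda-1)\left(\frac{e^\Lambda}\alpha\right)^2\sum_{k=1}^m\frac C{w\sqrt k}\le C\frac{\sqrt m}w .\qquad\square$$

### A.6 Proof of Proposition 3

There are no idle sites. Call the edge from a fork $(j,i)$ to $(j,i-1)$ *horizontal*, and the edge from $(j,i)$ to $(j-1,i-L_{ji})$ *diagonal*. Diagonal edges preserve the parity of $i+j$, and horizontal edges reverse it. Two edges of the same kind from different sites end at different sites.

A path from a given node to level 1 is specified by its *list* $(n_2,\ldots,n_m)$ of the numbers of horizontal edges at each level. Diagonal edges are always present, so the path is present with probability $\varepsilon^{\sum_ln_l}$. The sum of these probabilities over all lists is at most

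$$(1-\varepsilon)^{-(m-1)}=e^\Lambda.\tag{13}$$

**Bias.** Suppose that the tree has a collision, and choose one with the latest time. Its two nodes are parents of two distinct nodes. These have later times and hence occupy distinct sites. So one of the colliding nodes is reached by a horizontal edge, and the other by a diagonal edge.

Thus the tree contains a fork $v'$ at some site $(l,t+1)$, and a node $v''$ at $(l,t)$ that is not its parent. Neither lies on the path from the root to the other, so those paths separate at another fork $v$. Continue both paths to level 1 by diagonal edges. This gives two paths, one from each parent of $v$. After their last horizontal edges, they occupy adjacent sites at a common level, and the later of these two nodes is a fork.

Adjacent sites have opposite parities. On their final diagonal parts, one path therefore loses one unit of time per level and the other loses three. For a given $v$ and given lists, these parts are adjacent at no more than two levels. At each such level, the later node is a fork with probability at most $\varepsilon$, independently of the presence of the paths. By Lemma 4 and (13),

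$$\|\mu_m-P_m\|\le(e^\Lambda-1)\,e^{2\Lambda}\,2\varepsilon\le2\delta e^{3\Lambda}.$$

**Variance.** Generate the true ancestries of $(m,i)$ and $(m,i')$ from two independent sets of site variables. Form a combined set, using the first on the first ancestry and the second elsewhere. The combined set has the original distribution, and it reproduces both values if the two ancestries are disjoint. Hence $|\operatorname{cov}\{g(x_{mi}),g(x_{mi'})\}|$ is at most the probability that the independent ancestries share a site.

If they share a site, then following diagonal edges shows that they share one at level 1. For a given $i$, two given lists and a given parity of $i'$, the two paths have the same endpoint for at most one $i'$. By (13), the absolute covariances sum over $i'$ to at most $2e^{2\Lambda}$. $\square$

### A.7 Calculations for Section 3

*Formula (3).* In the example, the value at a fork is the maximum of the values at its parents. So $x_{mi}=0$ exactly when all its ancestors at level 1 have value 0.

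With $\alpha_j=1$ and unit lags, the ancestors at each level form an interval. At level $j$ its earlier end is extended by the number $N_j$ of consecutive forks found there. The $N_j$ are independent, with $\Pr(N_j=n)=(1-\varepsilon)\varepsilon^n$. Hence $\mu_m(0)=E(1-p)^{1+\sum_jN_j}$, and (3) follows from $E(1-p)^{N_j}=(1-p+pe^\delta)^{-1}$.

*Superexponential waiting times.* By Proposition 1, the bias in the example tends to 0 only if the average of the $c_j$ tends to 1. For $j\ge3$, the two lineages avoid each other only if they do not meet at level $j-1$. Therefore

$$c_j\le\frac{\alpha_{j-1}}{\alpha_{j-1}+(1-\alpha_{j-1})\alpha_j}\le\frac1{1+(1-\bar\alpha)\alpha_j/\alpha_{j-1}} .$$

The ratios $\alpha_j/\alpha_{j-1}$ are at most 1, so their arithmetic mean must tend to 0. Their geometric mean then tends to 0 as well, which gives $\alpha_m^{1/m}\to0$.

*Formula (4).* Lemma 1 gives $\mu_j(1)-\mu_{j-1}(1)=\varepsilon\Pr(X=1,Z=0)$. The two lineages contain a fork with probability at most $2\Lambda$. In the absence of forks, $X$ and $Z$ are the draws at which the lineages end, and the lineages end at different draws with probability $c_j$. Thus $\Pr(X=1,Z=0)=c_jp(1-p)+O(\Lambda)$, and summing over $j$ gives (4).
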